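\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Short}{\mathrm{Short}}
\newcommand{\Over}{\mathrm{Over}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Horizon-Free Convergence Rate for Ad Markets with Proportional Representation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
An advertiser who wants given demographic proportions in its audience can leave the auction unchanged and let an autobidder adjust its bids. We ask what happens when such autobidders set each other's prices. Slots are drawn independently from an unknown distribution, and the market has no known end date. Its error after $T$ rounds is the sum of the advertisers' representation shortfalls, overspending, and regrets against the best purchase in hindsight at the market prices. With budgets alone, expected error $\tilde O(\sqrt T)$ is known to be attainable. We show that with representation constraints the optimal worst-case rate is
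\[
\frac{T}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},
\]
where the product runs over all iterated logarithms that exceed one. The lower bound holds for infinitely many $T$ and needs only two advertisers and one protected group. It applies to every rule, even a centralized one, that sets one price per slot and prices unsold slots at zero. The upper bound is attained at all times by decentralized autobidders in an ordinary first-price auction. It allows any fixed system of intersecting groups, provided each advertiser could earn a value bounded away from zero under its constraints if it were alone. For second-price auctions among utility maximizers with private values and no budgets, where the error also counts lost welfare, the optimal rate is $T/(\ln T)^{1+o(1)}$.
\end{abstract}

\section{Introduction}

An employer who advertises a job online does not fully control who sees it. Some users attract more competition than others, so equal bids on men and women can buy a very unequal audience~\cite{LT,DI}. One response is to redesign the auction. Livni Navon, Peale, Reingold and Shen~\cite{LPRS} argue for a lighter one: each advertiser states the share of its clicks that every group should receive, and an autobidder finds bids that deliver those shares within a budget.

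Their guarantees concern a single advertiser facing prices that are known, or drawn from a fixed distribution. They justify this by the stability of prices in large markets, and they leave open the dynamics of a market with many such autobidders. The question matters for their proposal, because once it is widely adopted the prices are produced by the autobidders themselves.

With budgets alone, the answer is reassuring. Gao, Kroer and Peysakhovich~\cite{GKP} give simple first-price dynamics under which, at every time $T$, each buyer's spending is close to its budget and its purchases are nearly the best it could have made at the realized prices. The expected error is $O(\sqrt T\log T)$. These dynamics are \emph{horizon-free}: they do not know when they will be evaluated. This is a natural requirement for an ad exchange, which has no closing date.

In this paper we determine the best horizon-free rate when advertisers also have representation constraints. Define
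\[
L(t)=1\quad(1\le t\le e),\qquad L(t)=\ln t\cdot L(\ln t)\quad(t>e),
\]
so that $L(t)=\ln t\cdot\ln\ln t\cdots$. The optimal worst-case error is of order $T/L(T)$. The error per round can therefore be driven to zero, but no polynomial rate is possible. Autobidders in an unchanged first-price auction attain this rate, so a platform that took over all allocation and pricing decisions could not improve its order in the worst case.

\subsection{Contributions}

All results concern i.i.d.\ slots from an unknown distribution, horizon-free dynamics, and expected error.

\paragraph*{A Lower Bound for Every Market Rule}
Suppose $n\ge2$ advertisers with equal budgets each require a share $\mu\in(0,1)$ of their clicks from the same group. Every rule that sets one price per slot, and prices unsold slots at zero, has worst-case error $\Omega(T/L(T))$ for infinitely many $T$. The constant depends only on $\mu$, so a thicker market does not help. At the cost of a factor that vanishes arbitrarily slowly, the bound holds on a single distribution, which depends on the rule (Section~\ref{sec:lower}).

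\paragraph*{Autobidders that Attain the Optimal Rate}
We give a deterministic first-price bidding strategy with error $O(T/L(T))$ when all advertisers use it. An advertiser needs only its own data, its own wins, and a common round counter. Groups may intersect, and the constraints need not be strictly feasible. We assume that each advertiser alone could earn value $u_0>0$ per round under its constraints. The constant depends on $u_0$, the budgets and the constraints (Section~\ref{sec:upper}).

\paragraph*{Faster Guarantees for Representation and Value}
Under the same assumptions, a second tuning has regret $O(T/\ln T)$, while shortfall and overspending are $O(T^{1/2+\gamma})$ for any fixed small $\gamma>0$. Every advertiser also earns its value in the fair allocation of maximum Nash welfare, up to a polynomially vanishing loss per round (Section~\ref{sec:upper}).

\paragraph*{Extension to Second-Price Auctions}
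For utility maximizers without budgets, we measure regret against the highest competing bids and also count lost welfare. The upper bound carries over. With private values, no bidding strategies achieve worst-case error $O(T/(\ln T)^{1+a})$ for any $a>0$ (Section~\ref{sec:second}).

\section{Related Work}

\subsection{Fairness in Ad Auctions}

Dwork and Ilvento~\cite{DI} show that fair bids can compose into unfair outcomes. Celis et al.~\cite{CMV} and Chawla and Jagadeesan~\cite{CJ} respond with new mechanisms. Nasr and Tschantz~\cite{NT}, Celli et al.~\cite{CCKS} and Livni Navon et al.~\cite{LPRS} change the bids instead. We take the advertiser's linear program and the form of its bids from~\cite{LPRS}, which builds on Aggarwal et al.~\cite{ABM}. For one advertiser in a stationary environment, \cite{LPRS} obtain regret and violation $\tilde O(T^{3/4})$ from the framework of Castiglioni et al.~\cite{CCMRG}. Yu et al.~\cite{YLL} have since obtained $\tilde O(\sqrt T)$ for a single learner with stochastic constraints that need not be strictly feasible. Shen et al.~\cite{SGGKM} study Nash welfare under diversity constraints in a static market.

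\subsection{Dynamics of Autobidding Markets}

The closest work is that of Gao et al.~\cite{GKP}. Our error measures the distance from their notion of online market equilibrium, with representation constraints added. Like them, we view the bidders' joint updates as a subgradient method for the dual of an Eisenberg--Gale program~\cite{Eis}; a similar view is taken in~\cite{FKKMT}. Their dual is strongly convex. Representation constraints remove this property, and our lower bound shows that no other method can restore their rate.

Balseiro and Gur~\cite{BG} prove convergence of simultaneous budget pacing under a strong monotonicity assumption. Gaitonde et al.~\cite{GLLLS} bound welfare without proving convergence. Yang et al.~\cite{YKK} study the impossibility of no-regret guarantees among bidders with budget or return-on-investment constraints. The obstruction here is statistical, and it arises in a model where budgets alone cause no difficulty.

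Turning a minimax bound into a bound for one fixed distribution is a familiar idea in learning theory~\cite{AL}. Products of iterated logarithms are known from universal codes for the integers~\cite{Elias}.

\section{Motivation}\label{sec:motivation}

A representation constraint makes groups complementary: a click from one group entitles the advertiser to more clicks from the others. Budgets then determine the price of a balanced bundle, but need not determine how that price is split among the groups.

\subsection{Why Can Prices Not Settle Quickly?}

\begin{example}
Two advertisers each have a budget of $1/2$ per round. They value every slot at $1$ and require that at least half of their slots be shown to women. The equilibrium prices are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Share of women & Price for women & Price for men\\ \hline
$1/2+\delta$ & $1$ & $1$\\ \hline
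$1/2$ & $1+\beta$, for any $\beta\in[0,1]$ & $1-\beta$\\ \hline
$1/2-\delta$ & $1/(1/2-\delta)$ & $0$\\ \hline
\end{tabular}
\end{center}
In the last row some men's slots go unsold, so their price is zero. Prices therefore jump where the target equals the population share, which is the target that proportional representation calls for.
\end{example}

The example suggests the following informal argument. The market needs $\mathrm{poly}(1/\delta)$ rounds to learn which row it is in. It cannot then switch prices at once, because an advertiser would wish it had bought each group while that group was cheap. If the error per round is to be $\epsilon(t)$, prices can move by only $O(\epsilon(t))$ while time doubles. But they must arrive before $\epsilon(t)$ falls below $\delta$.

When $\epsilon(t)$ is roughly $1/\ln t$, prices must thus travel a constant distance between times $\mathrm{poly}(1/\delta)$ and $e^{1/\delta}$. So $\int\epsilon(t)\,dt/t$ must be at least a constant over every interval $[x,e^x]$. The function $1/L$ meets this requirement with equality. Indeed, the \emph{super-logarithm}
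\[
S(t)=\int_1^t\frac{du}{u\,L(u)}\qquad\text{satisfies}\qquad S(e^x)=S(x)+1\quad(x\ge1).
\]
Our autobidders move their bids at constant speed on the clock $S$.

\section{Markets of Autobidders with Representation Constraints}

\subsection{Setup}

There are $n$ advertisers. Advertiser $i$ has a budget of $\rho_i>0$ per round, where $\sum_i\rho_i=1$, and a finite set $G_i$ of groups with targets $\mu_{ig}\in[0,1]$. We call these data the \emph{specification}.

One slot arrives in each round $t$. It has an indicator $g_t\in\{0,1\}$ for each group $g$, and a click-through rate $ctr_{it}\in[0,1]$ and value per click $v_{it}\in[0,1]$ for each advertiser. Slots are i.i.d.\ from a distribution $P$. Write
\[
w_{it}=ctr_{it}v_{it},\qquad a_{it}=\big(ctr_{it}(g_t-\mu_{ig})\big)_{g\in G_i},\qquad A_{it}=(w_{it},a_{it}).
\]

A \emph{market rule} sees each slot and gives it to at most one advertiser at a price $p_t\ge0$. Let $x_{it}\in\{0,1\}$ indicate the winner. An unsold slot has $p_t=0$. This is the usual market-clearing condition, without which prohibitive prices would eliminate all regret. The rule may use the specification, the full history and randomness, but it knows neither $P$ nor a horizon. A first- or second-price auction without reserve, together with any horizon-free bidding strategies, is a market rule.

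The benchmark at time $T$ is the relaxed linear program of~\cite{LPRS} at the realized prices:
\[
\OPT_i=\max\Big\{\sum_{t\le T}w_{it}y_t\ :\ \sum_{t\le T}p_ty_t\le\rho_iT,\ \ \sum_{t\le T}a_{it}y_t\ge0,\ \ y\in[0,1]^T\Big\}.
\]
With $z_+=\max\{z,0\}$, the regret, shortfall and overspending of advertiser $i$ are
\begin{gather*}
\Reg_i=\OPT_i-\sum_{t\le T}w_{it}x_{it},\qquad
\Short_i=\max_{g\in G_i}\Big(-\sum_{t\le T}a_{it,g}x_{it}\Big)_+,\\
\Over_i=\Big(\sum_{t\le T}p_tx_{it}-\rho_iT\Big)_+ ,
\end{gather*}
where $\Short_i=0$ if $G_i$ is empty. The \emph{error} is $\err(T)=\sum_i\big((\Reg_i)_++\Short_i+\Over_i\big)$, and $\Err_P(T)$ is its expectation.

A \emph{policy} maps each slot to $x\in[0,1]^n$ with $\sum_ix_i\le1$. It is \emph{fair} if $\E[a_ix_i]\ge0$ for all $i$. We call $P$ \emph{$u_0$-viable} if, for each $i$, some fair policy has $\E[w_ix_i]\ge u_0$. This excludes advertisers whose constraints leave nothing worth buying, but it allows exact parity constraints. For such $P$ with $u_0>0$, let $u^*$ be the unique maximizer of the Nash welfare $\sum_i\rho_i\ln u_i$ over the vectors $u=(\E[w_ix_i])_i$ of fair policies.

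\subsection{A Lower Bound for Every Market Rule}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\mu\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $n\ge2$ advertisers have budgets $\rho_i=1/n$ and the same single group with target $\mu$. Then for every market rule:
\begin{enumerate}
\item For infinitely many $T$, some $\frac12$-viable $P$ with three slot types has $\Err_P(T)\ge\varepsilon T/L(T)$.
\item For every function $\omega(T)\to0$, there is one $\frac12$-viable $P$, with countably many slot types, such that $\Err_P(T)\ge\omega(T)\,T/L(T)$ for infinitely many $T$.
\end{enumerate}
\end{theorem}

In this subsection all click-through rates are $1$ and all advertisers have the same values, so a slot is a pair $(g,v)$. Let $P_0$ put mass $\mu$ on $(1,1)$ and mass $1-\mu$ on $(0,1)$. Any $P\ge\frac12P_0$ (as measures) is $\frac12$-viable, since an advertiser can take the part $\frac12P_0$. Set
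\[
s=g/\mu-1,\qquad D_P(\beta)=\E_P(v+\beta s)_+\quad(0\le\beta\le1).
\]
As in the example, $\beta$ is the premium on the protected group. Note that $D_{P_0}$ is constant.

A rule need not use multipliers at all, but we can extract one from the dual of the hindsight program. Small error forces this multiplier both to move slowly and to nearly minimize $D_P$.

\begin{lemma}\label{lem:dual}
There are $C=C(\mu)$ and variables $\beta_T\in[0,1]$, each a fixed function of the first $T$ slots and prices, such that for every market rule and every $P\ge\frac12P_0$,
\begin{align}
\E|\beta_T-\beta_{2T}|&\le C\,\big(\Err_P(T)+\Err_P(2T)+1\big)/T,\label{eq:slow}\\
\E D_P(\beta_T)-\min D_P&\le C\,\big(\Err_P(T)+\sqrt T\big)/T.\label{eq:accurate}
\end{align}
\end{lemma}

If $D_P$ is minimal on an interval, a small perturbation can push the minimizers to either side. The two requirements then conflict. We choose perturbations that leave a shorter interval of minimizers, so that the step can be repeated.

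\begin{lemma}\label{lem:fork}
There is $\varepsilon=\varepsilon(\mu)>0$ with the following property. Let $P\ge\frac34P_0$, and let $D_P$ be minimal on an interval of length $\ell>0$. For every market rule and all small enough $\delta>0$, there are a distribution $Q=(1-\delta)P+\delta Q'$ and a time $T>\ell/(24\delta)$ such that $D_Q$ is minimal on an interval of length $\ell/3$ and
\[
\Err_Q(T)\ge\varepsilon\ell\,T/L(T).
\]
The distribution $Q'$ has only one slot type outside the support of $P_0$.
\end{lemma}

The proofs of both lemmas and of the theorem are in Appendix~\ref{app:lower}.

\begin{note}
In a first-price auction, one could instead let the benchmark buy each slot at the highest competing bid. That price is at most $p_t$, so regret can only grow and Theorem~\ref{thm:lower} still holds. Theorem~\ref{thm:upper} below is for the benchmark at market prices, as in~\cite{GKP}.
\end{note}

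\subsection{Autobidders that Attain the Optimal Rate}\label{sec:upper}

Advertiser $i$ keeps a nonnegative vector $\theta_{it}=(\alpha_{it},\beta_{it})$, consisting of a value multiplier and one premium per group. It bids
\[
b_{it}=\ip{\theta_{it}}{A_{it}}=ctr_{it}\Big(\alpha_{it}v_{it}+\sum_{g\in G_i}\beta_{it,g}(g_t-\mu_{ig})\Big),
\]
and abstains if this is negative. Up to a change of variables, this is the threshold of~\cite{LPRS}. The highest bid wins and is paid, with ties broken in a fixed order. Let $\psi_i(\alpha)=\min\{1,\rho_i/\alpha\}$, with $\psi_i(0)=1$. The advertiser's feedback is
\[
h_{it}=\big(w_{it}x_{it}-\psi_i(\alpha_{it}),\ a_{it}x_{it}\big).
\]
A \emph{run} from $c$ with step $\eta$ starts at $\theta_i=c$ and updates $\theta_i\gets(\theta_i-\eta h_{it})_+$ after each round.

Algorithm~\ref{alg} makes two runs in each epoch. A short \emph{probe} estimates the equilibrium multipliers. The \emph{main run} stays close to an anchor and makes the small corrections that keep the constraints on track. The anchor moves slowly between old estimates, at a pace set by a nonnegative, increasing, unbounded \emph{clock} $\kappa$. For an integer $j$, let $k_j$ be the first epoch $k\ge3$ with $\kappa(k)\ge j$.

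\begin{algorithm}
\caption{Anchored autobidder for advertiser $i$}\label{alg}
\KwIn{budget $\rho_i$, targets $(\mu_{ig})_{g\in G_i}$, clock $\kappa$}
\For{epoch $k=3,4,\dots$}{
$N_k\gets\lceil2^k/k^2\rceil$\;
Probe: run from $0$ with step $N_k^{-1/2}$ for $N_k$ rounds\;
$\bar\theta_{ik}\gets$ the average of the $N_k$ vectors used in the probe\;
Write $\kappa(k)=j+\tau$ with $j$ an integer and $\tau\in[0,1)$\;
$c_{ik}\gets(1-\tau)\,\bar\theta_{ik_{j-1}}+\tau\,\bar\theta_{ik_j}$, \quad $\delta_k\gets N_{k_{j-1}}^{-1/2}$\;
Main run: run from $c_{ik}$ with step $\eta_k=1/(k^4\delta_k2^k)$ for $2^k-N_k$ rounds\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix a specification and $u_0>0$. Suppose all advertisers use Algorithm~\ref{alg} from the first round, with the same clock, in a first-price auction. Then for every $u_0$-viable $P$ and every $T\ge3$:
\begin{enumerate}
\item If $\kappa(k)=4S(2^k)$, then $\Err_P(T)\le C\,T/L(T)$.
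\item If $\kappa(k)=(2/\gamma)\ln k$ with $\gamma\in(0,1/4)$, then for every $i$,
\begin{gather*}
\E(\Reg_i)_+\le C\,T/\ln T,\qquad\E[\Short_i+\Over_i]\le C\,T^{1/2+\gamma},\\
\E\sum_{t\le T}w_{it}x_{it}\ge u_i^*T-C\,T^{3/4+\gamma}.
\end{gather*}
\end{enumerate}
The constant $C$ depends only on the specification, on $u_0$ and, in the second part, on $\gamma$.
\end{theorem}

Let $\theta=(\theta_i)_i\in\mathbb R_+^M$, where $M=\sum_i(1+|G_i|)$, and define the convex functions
\[
\Pi(\theta)=\E\max\big\{0,\max_i\ip{\theta_i}{A_i}\big\},\qquad
f(\theta)=\Pi(\theta)-\sum_i\int_0^{\alpha_i}\psi_i(z)\,dz.
\]
Because the highest bid wins, the conditional mean of $h_t=(h_{it})_i$ given the past is a subgradient of $f$ at $\theta_t$. Simultaneous runs are therefore one stochastic subgradient descent on $f$. The next lemma bounds a minimizer uniformly over $P$, without strict feasibility. It uses the fact that an advertiser can always repair its proportions by giving up clicks.

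\begin{lemma}\label{lem:potential}
There is $H\ge1$, depending only on the specification, such that:
\begin{enumerate}
\item For every $P$ and $\alpha\ge0$, the function $\Pi(\alpha,\cdot)$ has a minimizer over $\beta\ge0$ with all $\beta_{i,g}\le H\alpha_i$.
\item If $P$ is $u_0$-viable, then $f$ has a minimizer $\theta^*$ over $\mathbb R^M_+$ that lies in $[0,H/u_0]^M$, and
\[
\gap(\theta):=f(\theta)-f(\theta^*)\ge\sum_i\frac{\rho_i}{2}\big(\psi_i(\alpha_i)-u_i^*\big)^2\qquad\text{for all }\theta\ge0.
\]
\end{enumerate}
\end{lemma}

Shortfall and overspending depend on the accuracy of the anchor, and regret also depends on its speed. The first clock makes the anchor about as slow as it can be while its estimates remain accurate to $O(\ln^{-4}T)$. Appendix~\ref{app:upper} gives the proofs.

\subsection{Extension to Second-Price Auctions}\label{sec:second}

Now suppose that advertisers have no budgets and maximize value minus payment in a second-price auction. Advertiser $i$ faces the price $p_{it}$, which is the highest competing bid, or $0$ if all others abstain. A slot is unsold only if everyone abstains. The regret is
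\[
\Reg_i=\max\Big\{\sum_{t\le T}(w_{it}-p_{it})y_t:\sum_{t\le T}a_{it}y_t\ge0,\ y\in[0,1]^T\Big\}-\sum_{t\le T}(w_{it}-p_{it})x_{it}.
\]
Advertisers can make regret small by taking turns to bid very high, so we also measure efficiency. Let $\Loss$ be the largest total value of a fractional allocation of the first $T$ slots that meets all representation constraints, minus the realized total value. In this subsection,
\[
\err(T)=\Loss_++\sum_i\big((\Reg_i)_++\Short_i\big).
\]
A \emph{sealed-bid profile} lets each bid depend on shared randomness, all past data, and everything about the current slot except the other advertisers' values. It knows neither $P$ nor a horizon.

\begin{theorem}\label{thm:second}
In the second-price model:
\begin{enumerate}
\item Suppose all advertisers fix $\alpha_i=1$ and apply Algorithm~\ref{alg} to their premiums, with $\kappa(k)=4S(2^k)$. Then $\Err_P(T)\le C\,T/L(T)$ for all $P$ and $T\ge3$, where $C$ depends only on the specification.
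\item Suppose two advertisers each require half of their clicks from each of two complementary groups. No sealed-bid profile has $\sup_P\Err_P(T)=O(T/(\ln T)^{1+a})$ for any $a>0$.
\end{enumerate}
\end{theorem}

The lower bound uses private values that differ at every scale. An advertiser whose bid strays from its value plus a common premium then causes either regret or misallocation. The proof is in Appendix~\ref{app:second}.

\section{Discussion}

Our results support the advertiser-side approach to representation. Without any change to a first-price auction, autobidders can approach their targets and their values in the best fair allocation at a polynomial rate. The same results qualify the assumption of stable prices. In the worst case, a market whose error tends to zero must change the relative prices of groups late enough to cause almost linear error.

The lower bound is about error that must vanish without a known horizon. It says nothing against a market tuned to one end date, or one that accepts a fixed tolerance in its targets. This gives platforms a reason to let advertisers state such a tolerance.

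Several questions remain. Our constant depends on $H$, which may be large for complicated systems of intersecting groups, and we do not know the best rate when this dependence or viability is dropped. Our autobidders meet their constraints only up to the stated errors, share a starting time, and are assumed to follow the algorithm. Finally, the two bounds in Theorem~\ref{thm:second} match only up to a factor $(\ln T)^{o(1)}$.

\begin{thebibliography}{99}
\bibitem{ABM} G. Aggarwal, A. Badanidiyuru, A. Mehta. Autobidding with constraints. WINE 2019.
\bibitem{AL} A. Antos, G. Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning} 30, 1998.
\bibitem{BG} S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. \emph{Management Science} 65, 2019.
\bibitem{CCMRG} M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS 2022.
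\bibitem{CMV} L. E. Celis, A. Mehrotra, N. Vishnoi. Toward controlling discrimination in online ad auctions. ICML 2019.
\bibitem{CCKS} A. Celli, R. Colini-Baldeschi, C. Kroer, E. Sodomka. The parity ray regularizer for pacing in auction markets. WWW 2022.
\bibitem{CJ} S. Chawla, M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. ITCS 2022.
\bibitem{DI} C. Dwork, C. Ilvento. Fairness under composition. ITCS 2019.
\bibitem{Eis} E. Eisenberg. Aggregation of utility functions. \emph{Management Science} 7, 1961.
\bibitem{Elias} P. Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{FKKMT} G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour, \'E. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.
\bibitem{GLLLS} J. Gaitonde, Y. Li, B. Light, B. Lucier, A. Slivkins. Budget pacing in repeated auctions: regret and efficiency without convergence. ITCS 2023.
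\bibitem{GKP} Y. Gao, C. Kroer, A. Peysakhovich. Online market equilibrium with application to fair division. NeurIPS 2021. arXiv:2103.12936.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LT} A. Lambrecht, C. Tucker. Algorithmic bias? An empirical study of apparent gender-based discrimination in the display of STEM career ads. \emph{Management Science} 65, 2019.
\bibitem{LPRS} I. Livni Navon, C. Peale, O. Reingold, J. H. Shen. Bidding strategies for proportional representation in advertisement campaigns. FORC 2023. arXiv:2305.13542.
\bibitem{NT} M. Nasr, M. C. Tschantz. Bidding strategies with gender nondiscrimination constraints for online ad auctions. FAT* 2020.
\bibitem{SGGKM} Z. Shen, L. Gelauff, A. Goel, A. Korolova, K. Munagala. Robust allocations with diversity constraints. NeurIPS 2021.
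\bibitem{YKK} Z. Yang, R. Kumar, C. Kroer. Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666, 2026.
\bibitem{YLL} K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\appendix

\section{Properties of the Super-Logarithm}

\begin{lemma}\label{lem:S}
The function $L$ is continuous and nondecreasing. Moreover:
\begin{enumerate}
\item $\ln t\le L(t)\le\ln^2t$ for $t\ge e$, and $L(t)\le4L(\sqrt t)$ for $t\ge e^2$.
\item $S(e^x)=S(x)+1$ for $x\ge1$.
\item For fixed $b\ge1$, $S(x^b)-S(x)\to0$ as $x\to\infty$. Hence $S((\ln t)^b)=S(t)-1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity and monotonicity follow by induction over the intervals $[1,e],[e,e^e],\dots$. Away from their endpoints, put $\chi(t)=tL'(t)/L(t)$. Then $\chi=0$ below $e$, and $\chi(t)=(1+\chi(\ln t))/\ln t$ above $e$. So $\chi(t)=1/\ln t\le1$ on $(e,e^e)$, and by induction $\chi\le2/e$ afterwards. Thus $L(x)/x$ is nonincreasing, which gives $L(x)\le x$ and $L(2x)\le2L(x)$. Applying these to $L(t)=\ln t\cdot L(\ln t)$ proves the first claim.

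For the second, $S(e)=1$, and the substitution $z=\ln u$ turns $\int_e^{e^x}du/(uL(u))$ into $S(x)$. For the third, $S(x^b)-S(x)\le(b-1)\ln x/L(x)=(b-1)/L(\ln x)\to0$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Constants in this proof depend only on $\mu$. All advertisers have the same benchmark, and by linear programming duality it equals
\[
\OPT=\min_{\lambda,\beta\ge0}\ \frac{\lambda T}{n}+\sum_{t\le T}(v_t+\beta s_t-\lambda p_t)_+ .
\]
For $\beta\ge1$ the terms with $s_t=-1$ vanish and the others are nondecreasing in $\beta$, so we may restrict to $\beta\le1$. Let $(\lambda_T,\beta_T)$ be the lexicographically smallest optimal pair, and put $q_t=(v_t+\beta_Ts_t)_+$ and $x_t=\sum_ix_{it}$.

Suppose that $\err(T)\le T$. Then $\lambda_TT\le n\OPT\le T+\err(T)$, so $\lambda_T\le2$. We have $(v_t+\beta_Ts_t-\lambda_Tp_t)_+=(q_t-\lambda_Tp_t)_+$, and $nz_+\ge|z|+z$ for every real $z$. Therefore
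\[
\sum_i\Reg_i=n\OPT-\sum_tv_tx_t\ge\lambda_T\Big(T-\sum_tp_t\Big)+\sum_t|q_t-\lambda_Tp_t|+\sum_tq_t-\sum_tv_tx_t .
\]
Unsold slots have price zero, so $\sum_tp_t\le T+\sum_i\Over_i$. Also $\sum_ts_tx_t\ge-\sum_i\Short_i/\mu$, so for every $\beta\in[0,1]$ we have $\sum_tv_tx_t\le\sum_t(v_t+\beta s_t)_++\sum_i\Short_i/\mu$. Write $\hat D(\beta)=\frac1T\sum_{t\le T}(v_t+\beta s_t)_+$. Combining these inequalities gives
\begin{equation}\label{eq:key}
\sum_{t\le T}|q_t-\lambda_Tp_t|+T\big(\hat D(\beta_T)-\hat D(\beta)\big)\le\frac2\mu\,\err(T)\qquad\text{for all }\beta\in[0,1].
\end{equation}

\emph{Proof of \eqref{eq:accurate}.} By \eqref{eq:key}, $\hat D(\beta_T)-\min\hat D\le2\err(T)/(\mu T)$. This also holds when $\err(T)>T$, because $|s|\le1/\mu$. Next, $(v+\beta s)_+=v+\int_0^\beta s\,\mathbf 1[v+zs>0]\,dz$. Bounding the mean deviation of each empirical average by its standard deviation gives $\E\sup_\beta|\hat D(\beta)-D_P(\beta)|\le(1+1/\mu)/\sqrt T$. The claim follows.

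\emph{Proof of \eqref{eq:slow}.} If $\err(T)>T$ or $\err(2T)>2T$, then $|\beta_T-\beta_{2T}|\le1\le(\err(T)+\err(2T))/T$. So assume that neither holds. By Chebyshev's inequality, outside an event of probability $O(1/T)$, the first $T$ slots include at least $\mu T/4$ of type $(1,1)$ and at least $(1-\mu)T/4$ of type $(0,1)$. Let $\pi_1$ and $\pi_0$ be the average prices of these two sets of slots.

Apply \eqref{eq:key} at time $T$ with $\beta=\beta_T$, and at time $2T$ with $\beta=\beta_{2T}$. Averaging over each set shows that both pairs $(\lambda,\beta)=(\lambda_T,\beta_T),(\lambda_{2T},\beta_{2T})$ satisfy
\[
\Big|1+\frac{1-\mu}{\mu}\beta-\lambda\pi_1\Big|\le\xi,\qquad|1-\beta-\lambda\pi_0|\le\xi,\qquad\text{where }\xi=O\Big(\frac{\err(T)+\err(2T)}{T}\Big).
\]
With $\bar\pi=\mu\pi_1+(1-\mu)\pi_0$, these give $|1-\lambda\bar\pi|\le\xi$ for both pairs. Hence $|\lambda_T-\lambda_{2T}|\,\bar\pi\le2\xi$. Since $\pi_0\le\bar\pi/(1-\mu)$, the second inequality yields $|\beta_T-\beta_{2T}|\le2\xi+2\xi/(1-\mu)$. Now take expectations.
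\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
Let $l<r$ be the points that cut the interval into thirds. Let $Q_L'$ put mass $\mu$ on $(1,1)$ and $1-\mu$ on $(0,l)$, and let $Q_R'$ be the point mass on $(0,r)$. Then
\[
D_{Q_L'}(\beta)=\mu+(1-\mu)\max\{\beta,l\},\qquad D_{Q_R'}(\beta)=(r-\beta)_+ .
\]
Set $Q_L=(1-\delta)P+\delta Q_L'$ and $Q_R=(1-\delta)P+\delta Q_R'$. Both dominate $\frac12P_0$ when $\delta\le1/3$. The function $D_P$ is linear in $P$. So $D_{Q_L}$ is minimal on the left third, $D_{Q_R}$ is minimal on the right third, and
\begin{equation}\label{eq:growth}
D_{Q_L}(\beta)-\min D_{Q_L}\ge\delta(1-\mu)(\beta-l)_+,\qquad D_{Q_R}(\beta)-\min D_{Q_R}\ge\delta(r-\beta)_+ .
\end{equation}
Let $T_-$ be the power of two in $(\ell/(24\delta),\ell/(12\delta)]$, and let $T_+$ be the power of two in $[e^{1/\delta},2e^{1/\delta})$. Suppose that both distributions have $\Err(T)<\varepsilon\ell T/L(T)$ for all $T\in[T_-,T_+]$. Write $\E_L$ and $\E_R$ for the two expectations. Below, $\varepsilon$ is small in terms of $\mu$, and $\delta$ is small in terms of $\mu$ and $\ell$.

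\emph{The multipliers start together.} The laws of the first $T_-$ slots are at total variation distance at most $\delta T_-\le\ell/12$. Hence $|\E_L\beta_{T_-}-\E_R\beta_{T_-}|\le\ell/12$.

\emph{They end apart.} Since $L(T_+)\ge1/\delta$, the right side of \eqref{eq:accurate} at $T_+$ is at most $C(\varepsilon\ell\delta+e^{-1/(2\delta)})\le\delta(1-\mu)\ell/24$. By \eqref{eq:growth}, $\E_L\beta_{T_+}\le l+\ell/24$ and $\E_R\beta_{T_+}\ge r-\ell/24$. These means differ by at least $\ell/4$.

\emph{They move too little.} Sum over $T=T_-,2T_-,\dots,T_+/2$. As $L$ is nondecreasing and $T_-/2\ge\delta^{-1/2}$, Lemma~\ref{lem:S} gives
\[
\sum_T\frac1{L(T)}\le\frac{S(T_+/2)-S(T_-/2)}{\ln2}\le\frac{1+S(1/\delta)-S(\delta^{-1/2})}{\ln2}\le2 .
\]
By \eqref{eq:slow}, under either distribution $\E|\beta_{T_+}-\beta_{T_-}|\le6C\varepsilon\ell+2C/T_-\le\ell/24$. The means at $T_+$ therefore differ by at most $\ell/12+\ell/12<\ell/4$, a contradiction.
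\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, apply Lemma~\ref{lem:fork} to $P_0$ with $\ell=1$, and let $\delta\to0$.

For the second, start from $P_0$ and put $T_{-1}=1$. At stage $j\ge0$, apply Lemma~\ref{lem:fork} to $P_j$ with $\ell=3^{-j}$ and $\delta=\delta_j$. Call the resulting distribution $P_{j+1}$ and the resulting time $T_j$. Choose $\delta_j\le2^{-j-3}/T_{j-1}$ so small that every $T>3^{-j}/(24\delta_j)$ satisfies $T>T_{j-1}$ and $\omega(T)\le\varepsilon3^{-j}/2$. Since $\sum_j\delta_j\le1/4$, every $P_j$ dominates $\frac34P_0$, so the construction can continue.

The $P_j$ converge in total variation to a countably supported $P\ge\frac34P_0$, and
\[
P\ge\prod_{m>j}(1-\delta_m)\,P_{j+1}\ge\Big(1-\frac1{2T_j}\Big)P_{j+1}.
\]
Thus the law of the first $T_j$ slots under $P$ dominates half of their law under $P_{j+1}$. The error is nonnegative, so for every $j$,
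\[
\Err_P(T_j)\ge\tfrac12\Err_{P_{j+1}}(T_j)\ge\omega(T_j)\,T_j/L(T_j).\qedhere
\]
\end{proof}

\section{Analysis of the Autobidder}\label{app:upper}

We use Hoffman's bound~\cite{Hof}: for every matrix $B$ there is a constant $H$ such that, whenever $\{z':Bz'\le b\}$ is nonempty, every $z$ is within $\ell_1$-distance $H\|(Bz-b)_+\|_1$ of it. The constant does not depend on $b$.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The vectors $(\E[A_ix_i])_i$ of all policies form a convex compact set, since they are a continuous linear image of a weak-$*$ compact convex set. Its support function is $\Pi$. Let $W(\alpha)$ be the maximum of $\sum_i\alpha_i\E[w_ix_i]$ over fair policies. Then $\Pi(\alpha,\beta)\ge W(\alpha)$ for all $\beta\ge0$.

Take any policy $x$ and advertiser $i$. For each membership pattern $\pi\in\{0,1\}^{G_i}$, let $z_\pi=\E\big[ctr_i\,x_i\,\mathbf 1[\text{the slot has pattern }\pi]\big]$. Consider the system
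\[
0\le z'\le z,\qquad\sum_\pi z'_\pi(\pi_g-\mu_{ig})\ge0\quad(g\in G_i).
\]
It is solved by $z'=0$, and its matrix depends only on the specification. By Hoffman's bound it has a solution with $\|z-z'\|_1\le H\sum_g(-\E[a_{i,g}x_i])_+$, where we take one $H\ge1$ for all $i$. Multiply $x_i$ by $z'_\pi/z_\pi$ on each pattern with $z_\pi>0$. This meets the constraints of advertiser $i$ and, as $v_i\le1$, loses at most $\|z-z'\|_1$ in value. Doing so for all $i$ shows that
\[
\max_x\ \min_{0\le\beta_{i,g}\le H\alpha_i}\ \sum_i\big(\alpha_i\E[w_ix_i]+\ip{\beta_i}{\E[a_ix_i]}\big)\le W(\alpha).
\]
By the minimax theorem, some $\beta$ in this box has $\Pi(\alpha,\beta)\le W(\alpha)$. This proves the first claim.

For the second, viability and convexity give $u^*_i\in(0,1]$. Put $\alpha_i^*=\rho_i/u_i^*$. First-order optimality of $u^*$ gives $W(\alpha^*)=\sum_i\alpha_i^*u_i^*=1$, and viability then gives $\alpha_i^*u_0\le1$. Choose $\beta^*$ by the first claim, so that $\theta^*=(\alpha^*,\beta^*)\in[0,H/u_0]^M$.

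The function $u\mapsto\alpha u-\rho_i\ln u$ is $\rho_i$-strongly convex on $(0,1]$. Its minimizer there is $\psi_i(\alpha)$, and its minimum is $\int_0^\alpha\psi_i$. Since $\Pi(\theta)\ge W(\alpha)\ge\sum_i\alpha_iu_i^*$,
\[
f(\theta)\ge\sum_i\Big(\alpha_iu_i^*-\int_0^{\alpha_i}\psi_i\Big)\ge\sum_i\rho_i\ln u_i^*+\sum_i\frac{\rho_i}2\big(\psi_i(\alpha_i)-u_i^*\big)^2 .
\]
At $\theta^*$ both inequalities are equalities and the last sum is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Norms are Euclidean, and we drop the index $i$ for vectors that collect all advertisers. Note that $\|h_t\|^2\le M$ and $\|A_{it}\|^2\le M$.

\emph{Step 1: one run.} Consider the first $m$ rounds of a run from $c$ with step $\eta$, numbered $1,\dots,m$. For any $z\ge0$,
\[
\|\theta_{t+1}-z\|^2\le\|\theta_t-z\|^2-2\eta\ip{h_t}{\theta_t-z}+\eta^2M .
\]
If $z$ is determined before the run, the subgradient property gives
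\begin{equation}\label{eq:sgd}
\E\|\theta_{m+1}-z\|^2+2\eta\sum_{t\le m}\E\,\gap(\theta_t)\le\E\|c-z\|^2+2\eta m\,\E\,\gap(z)+\eta^2Mm .
\end{equation}
Put $d=\|\theta_{m+1}-c\|/\eta$. On every sample path,
\begin{equation}\label{eq:path}
\sum_{t\le m}h_t\ge-d\ \text{ in each coordinate},\qquad\sum_{t\le m}\ip{\theta_{it}}{h_{it}}\le\|c\|\,d+\frac{\eta Mm}2\ \text{ for each }i.
\end{equation}
The first bound follows from $\theta_{t+1}\ge\theta_t-\eta h_t$. The second follows by summing the one-step inequality for block $i$ with $z=0$, and using $\|c_i\|^2-\|\theta_{i,m+1}\|^2\le2\ip{c_i}{c_i-\theta_{i,m+1}}$.

\emph{Step 2: probes and anchors.} For a probe, apply \eqref{eq:sgd} with $c=0$ and $z=\theta^*$. By Lemma~\ref{lem:potential}, $\E\|\theta_t\|^2=O(1)$ throughout, and the expected gaps sum to $O(\sqrt{N_k})$. The bounds in \eqref{eq:path} also have expected size $O(\sqrt{N_k})$. By convexity, $\E\|\bar\theta_k\|^2=O(1)$ and $\E\,\gap(\bar\theta_k)=O(N_k^{-1/2})$.

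The anchor $c_k$ is the value at $\kappa(k)$ of the piecewise linear curve that passes through $\bar\theta_{k_{j-1}}$ at each integer $j$. It is known when needed, since $k_j\le k$ for $j=\lfloor\kappa(k)\rfloor$. As $N_k$ is nondecreasing for $k\ge3$,
\begin{equation}\label{eq:anchor}
\E\|c_k\|^2=O(1),\qquad\E\,\gap(c_k)=O(\delta_k),\qquad\E\|c_k-c_{k'}\|=O(|\kappa(k)-\kappa(k')|).
\end{equation}

\emph{Step 3: main runs.} We have $\delta_k\ge2^{-k/2}$, and hence $\eta_k\le\delta_k$. Apply \eqref{eq:sgd} with $z=c=c_k$. Its right side is $O(\eta_k2^k\delta_k)=O(k^{-4})$. So throughout the run,
\begin{equation}\label{eq:near}
\E\|\theta_t-c_k\|^2=O(k^{-4}),
\end{equation}
and the expected gaps sum to $O(\delta_k2^k)$. By Cauchy--Schwarz, the bounds in \eqref{eq:path} have expected size $O(k^{-2}/\eta_k+\eta_k2^k)=O(k^2\delta_k2^k)$.

Let round $T$ lie in epoch $K$, so that $T=\Theta(2^K)$, and put $V=\sum_{k\le K}k^2\delta_k2^k$. Sum over all runs, cutting the last one at time $T$, and note that $\sqrt{N_k}\le\delta_k2^k$. We obtain a random $X\ge0$ with $\E X=O(V)$ such that
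\begin{equation}\label{eq:X}
\sum_{t\le T}h_t\ge-X\ \text{ in each coordinate},\qquad\sum_{t\le T}\ip{\theta_{it}}{h_{it}}\le X\ \text{ for each }i.
\end{equation}
Likewise, $\sum_{t\le T}\E\,\gap(\theta_t)=O(V)$.

\emph{Step 4: shortfall, spending and value.} By \eqref{eq:X}, $\Short_i\le X$. The payment of advertiser $i$ in round $t$ is
\[
b_{it}x_{it}=\ip{\theta_{it}}{h_{it}}+\alpha_{it}\psi_i(\alpha_{it})\le\ip{\theta_{it}}{h_{it}}+\rho_i,
\]
so $\Over_i\le X$. The first coordinate of $h_{it}$ gives
\begin{equation}\label{eq:value}
\sum_{t\le T}w_{it}x_{it}\ge\sum_{t\le T}\psi_i(\alpha_{it})-X .
\end{equation}
By Lemma~\ref{lem:potential} and Cauchy--Schwarz, the expectation of the right side is at least $u_i^*T-O(\sqrt{TV}+V)$.

\emph{Step 5: regret.} We use the latest anchor as a dual certificate for the whole history. Let $Z=\sum_{t\le T}\|\theta_t-c_K\|$, and let $\hat\alpha$ be the first coordinate of $c_{iK}$. (If $T$ falls in a probe, $c_K$ may depend on later rounds. This does not affect the pathwise argument.) For any $y$ feasible in the hindsight program, the bound $b_{it}\le p_t$ gives
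\[
\hat\alpha\sum_tw_{it}y_t\le\sum_t\ip{c_{iK}}{A_{it}}y_t\le\sum_tp_ty_t+\sqrt M\,Z\le\rho_iT+\sqrt M\,Z .
\]
Use this when $\hat\alpha>\rho_i$, and use $\OPT_i\le T$ otherwise. In both cases $\OPT_i\le T\psi_i(\hat\alpha)+\sqrt M\,Z/\rho_i$. Since $\psi_i$ is $(1/\rho_i)$-Lipschitz, \eqref{eq:value} yields
\[
\Reg_i\le(1+\sqrt M)\,Z/\rho_i+X .
\]
Each probe round contributes $O(1)$ to $\E Z$. With \eqref{eq:anchor} and \eqref{eq:near}, this gives
\[
\E Z=O\Big(\frac{T}{\ln^2T}+\sum_{k\le K}2^k\big(\kappa(K)-\kappa(k)\big)\Big).
\]

\emph{Step 6: the two clocks.} In epoch $k$, the epoch $k'=k_{j-1}$ satisfies $k'\le k$ and $\kappa(k')>\kappa(k)-2$. Also $\delta_k\le k\,2^{-k'/2}$.

For the first clock, $S(2^{k'})>S(2^k)-\frac12$. By Lemma~\ref{lem:S}, $2^{k'}\ge(k\ln2)^{10}$ for large $k$. Hence $\delta_k=O(k^{-4})$ and $V=O(T/\ln^2T)$. For $k\ge K/2$,
\[
\kappa(K)-\kappa(k)\le\frac{4(K-k)}{L(2^{K/2})}\le\frac{16(K-k)}{L(2^K)},
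\]
and the epochs $k<K/2$ contribute $O(K2^{K/2})$ to $\E Z$. As $L(T)\le\ln^2T$, both $\E Z$ and $V$ are $O(T/L(T))$. This proves the first part.

For the second clock, $k'\ge e^{-\gamma}k\ge(1-\gamma)k$. Hence $V=O(K^32^{(1+\gamma)K/2})=O(T^{1/2+\gamma})$. Also $\sum_{k\le K}2^k\ln(K/k)=O(2^K/K)$, so $\E Z=O(T/\ln T)$. Steps 4 and 5 now give the second part.
\end{proof}

\section{Proofs for Second-Price Auctions}\label{app:second}

\begin{proof}[Proof of Theorem~\ref{thm:second}, first part]
Now $\theta=\beta$, $h_{it}=a_{it}x_{it}$ and $f(\beta)=\Pi(\mathbf 1,\beta)$. By Lemma~\ref{lem:potential}, $f$ has a minimizer with entries at most $H$. So Steps 1--3 and 6 of the previous proof apply unchanged, as does the bound on $\E Z$. Thus \eqref{eq:X} holds, and $\E X$ and $\E Z$ are $O(T/L(T))$.

For any $y\in[0,1]^T$ that meets the constraints of advertiser $i$,
\[
\sum_t(w_{it}-p_{it})y_t\le\sum_t\big(w_{it}+\ip{c_{iK}}{a_{it}}-p_{it}\big)_+\le\sum_t(b_{it}-p_{it})_++\sqrt M\,Z .
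\]
In a second-price auction, $(b_{it}-p_{it})_+=(w_{it}-p_{it})x_{it}+\ip{\theta_{it}}{h_{it}}$. Hence $\Reg_i\le X+\sqrt M\,Z$. In the same way, every allocation that meets all constraints has total value at most
\[
\sum_t\max_i(b_{it})_++\sqrt M\,Z=\sum_{t,i}\big(w_{it}x_{it}+\ip{\theta_{it}}{h_{it}}\big)+\sqrt M\,Z .
\]
So $\Loss\le nX+\sqrt M\,Z$. Finally, $\Short_i\le X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}, second part]
For $|\delta|\le1/128$, define $P_\delta$ as follows. All click-through rates are $1$. The group is encoded by $s_t\in\{-1,1\}$, with $\Pr[s_t=1]=1/2+\delta$. Independently, a scale $\sigma_t$ equals $2^{-j}$ with probability $1/(j(j+1))$ for $j\ge1$. We reveal it to both advertisers. Given these, $v_{1t}$ and $v_{2t}$ are independent and uniform on $[1-\sigma_t,1]$.

The constraints say $\sum_ts_ty_t=0$, and $|\sum_ts_tx_{it}|=2\Short_i$. Suppose that $\Err(T):=\sup_\delta\Err_{P_\delta}(T)$ is $O(T/(\ln T)^{1+a})$. All implicit constants below are independent of $\delta$.

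\emph{Step 1: regret.} By duality, the benchmark of advertiser $1$ is the minimum over $\beta\in[-1,1]$ of $\sum_t(v_{1t}+\beta s_t-p_{1t})_+$. The range suffices because $v_{1t}-p_{1t}\le1$. Let $\beta_T$ be the smallest minimizer, and put
\[
r_t(\beta)=(v_{1t}+\beta s_t-p_{1t})_+-(v_{1t}+\beta s_t-p_{1t})\,x_{1t}\ge0 .
\]
Then
\begin{equation}\label{eq:r}
\sum_{t\le T}r_t(\beta_T)=\Reg_1-\beta_T\sum_{t\le T}s_tx_{1t}\le2\err(T).
\end{equation}

\emph{Step 2: welfare.} The variable $\bar v_t=\max\{v_{1t},v_{2t}\}$ has no atoms, and $\Pr[\bar v_t<5/8]=1/32\ge4|\delta|$. So there is $\lambda\in[-5/8,5/8]$ with $\E\big[s_t\mathbf 1[\bar v_t+\lambda s_t\ge0]\big]=0$. Consider giving each slot with $\bar v_t+\lambda s_t\ge0$ to the advertiser who values it more. This has expected value $T\,\E(\bar v+\lambda s)_+$. By symmetry, each advertiser's imbalance is a sum of $T$ independent mean-zero terms in $[-1,1]$. Removing at most $2\sqrt T$ slots in expectation therefore meets all constraints. It follows that the nonnegative quantities $\ell_t=(\bar v_t+\lambda s_t)_+-\sum_i(v_{it}+\lambda s_t)x_{it}$ satisfy
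\begin{equation}\label{eq:l}
\E\sum_{t\le T}\ell_t\le2\Err(T)+2\sqrt T .
\end{equation}

\emph{Step 3: prices track $\beta_T$.} Call round $t$ \emph{central} if $s_t=1$ and $v_{2t}\in[1-3\sigma_t/4,\,1-\sigma_t/4]$. In such a round $v_{2t}+\lambda\ge0$, so
\[
\ell_t\ge(v_{1t}-v_{2t})_+(1-x_{1t})+(v_{2t}-v_{1t})_+\,x_{1t}.
\]
In a central round, let $J_t(\beta)$ be the distance from $v_{1t}$ to the complement of the interval with endpoints $v_{2t}$ and $p_{1t}-\beta$. In other rounds let $J_t(\beta)=0$.

We claim that $r_t(\beta)+\ell_t\ge J_t(\beta)$. If $v_{2t}<v_{1t}<p_{1t}-\beta$, a win gives $r_t=p_{1t}-\beta-v_{1t}$ and a loss gives $\ell_t\ge v_{1t}-v_{2t}$. If $p_{1t}-\beta<v_{1t}<v_{2t}$, a win gives $\ell_t\ge v_{2t}-v_{1t}$ and a loss gives $r_t=v_{1t}-p_{1t}+\beta$. Otherwise $J_t(\beta)=0$.

Condition on all randomness of the strategies, the past, $s_t$, $\sigma_t$ and $v_{2t}$. This fixes $p_{1t}$, because bids are sealed, and leaves $v_{1t}$ uniform. In a central round, integrating over the part of the interval within $\sigma_t/4$ of $v_{2t}$ shows that the conditional mean of $J_t(\beta)$ is at least
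\[
\phi_t(\beta)=\frac{\min\{|p_{1t}-v_{2t}-\beta|,\ \sigma_t/4\}^2}{4\sigma_t}.
\]
Put $\phi_t=0$ in other rounds. The function $J_t$ is $1$-Lipschitz with values in $[0,1/2]$. By Azuma's inequality on a grid of mesh $1/T$, the supremum over $\beta\in[-1,1]$ of the deviation of $\sum_{t\le T}J_t(\beta)$ from the sum of its conditional means has expectation $O(\sqrt{T\ln T})$. With \eqref{eq:r} and \eqref{eq:l}, the variable $\Phi_T=\sum_{t\le T}\phi_t(\beta_T)$ therefore satisfies
\[
\E\Phi_T=O\big(\Err(T)+\sqrt{T\ln T}\big)=O\big(T/(\ln T)^{1+a}\big).
\]

\emph{Step 4: $\beta_T$ moves slowly.} Let $\Delta=|\beta_T-\beta_{2T}|$, and suppose that $\Delta\ge1/\ln^2T$. Pick $j\ge1$ with $2^{-j}\in(\Delta/8,\Delta/4]$, so that $j=O(\ln\ln T)$. A round is central with scale $2^{-j}$ with probability at least $1/(9j^2)$. By Chebyshev's inequality, outside an event of probability $O(T^{-1/2})$, there are at least $T/(18j^2)$ such rounds up to time $T$, simultaneously for all $j$ in this range.

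In each of these rounds, $p_{1t}-v_{2t}$ is at distance at least $\Delta/2$ from $\beta_T$ or from $\beta_{2T}$. The round thus contributes at least $2^{-j}/64\ge\Delta/512$ to $\Phi_T+\Phi_{2T}$. Hence
\[
\E\Delta\le\frac1{\ln^2T}+O\Big(T^{-1/2}+\frac{(\ln\ln T)^2}{(\ln T)^{1+a}}\Big).
\]
This is summable over $T=2^k$. So the functions $\delta\mapsto\E_{P_\delta}\beta_{2^k}$ converge uniformly. Each is a polynomial in $\delta$, as one sees by conditioning on $s_1,\dots,s_{2^k}$. Their limit is therefore continuous.

\emph{Step 5: the limit jumps at zero.} Fix $\delta>0$. At least $\sum_{t\le T}s_t-2\err(T)$ slots with $s_t=1$ are unsold. On each of them $p_{1t}=0$, so $r_t(\beta_T)\ge(1/2+\beta_T)_+$. By \eqref{eq:r} and $\E|\sum_ts_t-2\delta T|\le\sqrt T$,
\[
2\delta T\cdot\E(1/2+\beta_T)_+=O\big(\Err(T)+\sqrt T\big)=o(T).
\]
The limit is therefore at most $-1/2$ for every $\delta>0$. The same argument with the slots $s_t=-1$ shows that it is at least $1/2$ for every $\delta<0$. This contradicts its continuity.
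\end{proof}

\end{document}
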